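# Newton and interior-point methods for minmax optimization: stability and instability at degenerate equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinchilla, Yang and Hespanha showed that a diagonal modification of Newton's method can make an equilibrium of a minmax problem stable exactly when it is a local minmax. They require both the full Hessian and the maximizer's Hessian to be invertible. We remove the first requirement for analytic problems and for isolated equilibria. We relax the second to a regularity condition that allows singular Hessians and continua of best responses, and show that it cannot simply be deleted. Without constraints, one explicit rule works at all these equilibria simultaneously. Under an error bound it converges quadratically, even to non-isolated solutions, and almost no initial point converges to an equilibrium of this class that is not a solution. The stability result extends to the primal-dual interior-point method, including when the barrier parameter tends to zero.

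## 1 Introduction

Robust control and adversarial learning lead to problems of the form
$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y(x)} f(x,y),\qquad x\in\mathbb R^{n_x},\ y\in\mathbb R^{n_y},\tag{1}$$
where $f$ is neither convex in $x$ nor concave in $y$. Newton's method does not distinguish local solutions of (1) from other stationary points. In the unconstrained case, Chinchilla, Yang and Hespanha [1] therefore study, for $z=(x,y)$,
$$z^+=z+d,\qquad d=-(\nabla^2f(z)+E)^{-1}\nabla f(z),\qquad E=\operatorname{diag}(\epsilon_xI,-\epsilon_yI).\tag{2}$$
The step solves a quadratic minmax problem under their local quadratic approximation condition
$$\nabla_{yy}f-\epsilon_yI\prec0,\qquad \operatorname{inertia}(\nabla^2f+E)=(n_x,n_y,0).\tag{LQAC}$$
At an equilibrium where $\nabla^2f$ and $\nabla_{yy}f$ are invertible, their Theorem 3 provides $\epsilon_x,\epsilon_y$ that make it asymptotically stable if it is a local minmax, and unstable otherwise. Their Theorem 4 does the same for an interior-point method with a fixed positive barrier parameter.

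Invertibility fails in ordinary situations. Redundant parameters create continua of equilibria, and a maximizer that enters linearly has zero Hessian. When $\nabla^2f$ is singular, the linearization of (2) has the eigenvalue one, and optimality may depend on derivatives of arbitrarily high order.

**Our main result is that stability still characterizes local minmax points when both Hessians are singular**, under the conditions of Definition 1. We replace linearization by a merit function that decreases along the iterations and whose local minimality characterizes local minmax points (Section 2). Section 3 draws three conclusions.

1. One rule for $E$, using only the current gradient and Hessian, gives this characterization. It converges quadratically under an error bound (Theorem 1).
2. Instability is strengthened to avoidance from almost every initial point in the whole space (Theorem 2).
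3. The characterization holds for the interior-point method, with a fixed or a vanishing barrier parameter (Theorem 3).

Section 4 shows the limits of such results. We do not prove global convergence.

**Notation.** A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The inertia lists the numbers of positive, negative and zero eigenvalues. All problem data have locally Lipschitz second derivatives. Positive constants $c,C$ may change between occurrences.

An equilibrium is *stable* if orbits starting close enough remain in any prescribed neighborhood, and *unstable* otherwise. It is *semistable* if it is stable and all orbits starting nearby converge to equilibria. For an isolated equilibrium this is local asymptotic stability.

### 1.1 Literature review

Local minmax points were defined in [2], and with constraints in [3]. The second-order methods of [1, 4, 5] are analyzed at nondegenerate equilibria. For strongly concave maximizers, Ma, Xiao and Zhang identify local minmax points with local minimizers of a merit function [6]. They also give a regularized Newton method that converges under a Łojasiewicz-type condition, and does so quadratically under second-order sufficiency [7].

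Several first-order methods allow a singular $\nabla_{yy}f$. Chae, Kim and Kim [8] relate the stability of extragradient to second-order necessary conditions. Hu and Simchi-Levi [9] use restarts and random comparisons to converge linearly to calm local minmax points with invertible full Hessian. Chen, Cui, Kim and Tang [10] attract every local minmax that is an isolated equilibrium, by a grid search whose cost is exponential in the dimension. That search reaches a non-isolated solution from no other nearby point [10, Corollary 5]. The methods of [9, 10] cover some equilibria that ours does not. We know of no earlier theorem identifying stable equilibria with local minmax points in nonconvex problems where equilibria are non-isolated and $\nabla_{yy}f$ is singular.

Our tools have the following sources. The merit function has the form of the augmented Lagrangian of Di Pillo and Grippo [11]. Regularization proportional to the residual comes from stabilized SQP [12] and regularized Newton methods [13]. The link between error bounds and constant rank is due to Behling and Iusem [14]. Lemma 4 adapts Łojasiewicz arguments from minimization [15, 16]. The avoidance proof follows [17], with a generic parameter as in [18]. Detecting instability through a change of inertia is an idea of [1].

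## 2 Minimization of a merit function

### 2.1 Regular equilibria

Let $\mathcal X=\{x:G_x(x)=0,\ F_x(x)\le0\}$ and $\mathcal Y(x)=\{y:G_y(x,y)=0,\ F_y(x,y)\le0\}$. Fix a feasible point $(x^*,y^*)$, normalize $f(x^*,y^*)=0$, and put
$$\phi_r(x)=\sup\{f(x,y):y\in\mathcal Y(x),\ |y-y^*|\le r\}.$$
The point is a *local minmax* if $y^*$ locally maximizes $f(x^*,\cdot)$ on $\mathcal Y(x^*)$ and, for every small $r>0$, $\phi_r(x)\ge0$ for all $x\in\mathcal X$ near $x^*$. This is the usual equivalent form of the definition used in [1]; see [2, Lemma 16].

Let $h_x(x)$ and $h_y(x,y)$ list each player's equalities and active inequalities, and define
$$\mathcal L(\zeta)=f+\nu_x'h_x+\nu_y'h_y,\qquad \zeta=(x,w),\quad w=(y,\nu_y,\nu_x).$$
Let $\zeta^*=(x^*,y^*,\nu_y^*,\nu_x^*)$ be an *equilibrium*, that is, a zero of $\nabla\mathcal L$. We assume LICQ: the Jacobians $\partial_xh_x$ and $\partial_yh_y$ have full row rank. We also assume strict complementarity: the multipliers of active inequalities are positive for the minimizer and negative for the maximizer. Without constraints, $\mathcal L=f$ and $w=y$.

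Write
$$g=\nabla\mathcal L=(p,q),\quad p=\nabla_x\mathcal L,\quad q=\nabla_w\mathcal L,\quad \gamma=|g|,\quad H=\nabla^2\mathcal L.$$
Let $\Gamma$ be the Jacobian of $q$, so that $\Gamma'v=H(0,v)$. Put $\mathcal R=\{q=0\}$ and $\mathcal Z=\{g=0\}$. Given $\zeta$, let $\bar\zeta$ be a nearest point of $\mathcal R$. Stars and bars indicate evaluation at $\zeta^*$ and $\bar\zeta$.

Let $\beta^*$ be the largest eigenvalue of the form $H^*_{yy}$ restricted to $\ker\partial_yh_y$, or $-\infty$ if this space is trivial. If $\beta^*>0$, then $y^*$ is not a local maximizer, so the point is not a local minmax.

**Definition 1 (Regular and tame equilibria).** The equilibrium is *regular* if, for some $\kappa,r_0>0$:

- **(R1)** $\operatorname{dist}(\zeta,\mathcal R)\le\kappa|q(\zeta)|$ near $\zeta^*$;
- **(R2)** $f(x,y)=\phi_{r_0}(x)$ for all $\zeta\in\mathcal R$ near $\zeta^*$.

It is *tame* if it is isolated in $\mathcal Z$, or if $|\mathcal L|^\chi\le C\gamma$ near $\zeta^*$ for some $\chi\in[1/2,1)$.

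By Łojasiewicz's gradient inequality, every equilibrium of an analytic problem is tame. Regularity concerns the maximizer's response and places no condition on $H_{xx}$. It holds in each of the following cases.

- **$\beta^*<0$.** Then $\Gamma^*$ is onto, which gives (R1). For small $r_0$, the maximizers defining $\phi_{r_0}(x)$ tend to the strict local maximizer $y^*$ as $x\to x^*$. By LICQ and strict complementarity, their multipliers converge and their active set is that of $y^*$. Uniqueness in the implicit function theorem gives (R2).
- **There are no constraints, $f$ is locally concave in $y$, and $\Gamma$ has locally constant rank.** The constant rank theorem gives (R1), and concavity gives (R2). This includes every quadratic with $H_{yy}\preceq0$.
- **There are no constraints, and $\phi_{r_0}(x)-f(x,y)\le C|q|^2$ for $x$ near $x^*$ and $|y-y^*|\le r_0$.** Here (R2) is immediate. The gradient ascent flow in $y$ has length $O(|q|)$, which gives (R1).

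**Lemma 1.** *Under (R1), $\mathcal R$ is near $\zeta^*$ a $C^1$ manifold with tangent spaces $\ker\Gamma$. On it, $\Gamma$ has constant rank and its nonzero singular values are bounded away from zero.*

*Proof.* Let $Q$ project orthogonally onto the range of $\Gamma^*$. The set $\{Qq=0\}$ contains $\mathcal R$ and is locally a manifold of dimension $\dim\ker\Gamma^*$. Since $(I-Q)\Gamma^*=0$, on this set
$$|q(\zeta)|=|(I-Q)(q(\zeta)-q(\bar\zeta))|\le o(1)|\zeta-\bar\zeta|\le o(1)|q(\zeta)|.$$
So it coincides locally with $\mathcal R$. Its tangent spaces lie in $\ker\Gamma$, whose dimension is locally at most $\dim\ker\Gamma^*$. Equality follows, and continuity gives the bound on the singular values. ∎

The merit function is
$$\Phi=\mathcal L+a|p|^2+\rho|q|^2.$$
It is used only in the analysis.

**Proposition 1 (Characterization of local minmax points).** *Let $\zeta^*$ be regular. For every small $a>0$ and every $\rho$ large enough, depending on $a$, the following are equivalent:*

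- *(a) $(x^*,y^*)$ is a local minmax;*
- *(b) $\mathcal L\ge0$ on $\mathcal R$ near $\zeta^*$;*
- *(c) $\Phi\ge0$ near $\zeta^*$.*

*If they hold, all nearby equilibria with $\mathcal L=0$ are also local minmax points.*

The proof is in Appendix A. Note that near a tame equilibrium, all equilibria have $\mathcal L=0$.

### 2.2 Descent along modified Newton steps

Let $\zeta^*$ be regular. Put $M=H+E$, where $E$ is padded with zeros on the multipliers, and let $W=\ker\bar\Gamma'$. Fix $\bar\epsilon,c_0>0$ and consider the conditions
$$0\le\epsilon_x\le\bar\epsilon,\qquad \epsilon_y>0,\qquad |q|\le\epsilon_y,\qquad (0,v)'M(0,v)\le-c_0\epsilon_y|v|^2\quad\forall v\in W.\tag{3}$$
In the next two lemmas, constants and neighborhoods may depend on $\bar\epsilon,c_0$, but not on $\epsilon_x,\epsilon_y$.

**Lemma 2.** *Suppose $\zeta$ is near $\zeta^*$, $\epsilon_y$ is small, and (3) holds.*

- *(a) If $Me=-g$, then $|e|\le C(|e_x|+\gamma)$. If $Me=0$, then $|e|\le C|e_x|$.*
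- *(b) There is $\tilde d$ with $(M\tilde d)_w=-q$ and $|\tilde d|\le C|q|$.*

*Proof.* By (R1), the $w$-rows and $w$-columns of $M$ are within $C\epsilon_y$ of those of $\bar H$. In particular, $|M(0,v_0)|\le C\epsilon_y|v_0|$ for $v_0\in W$. Let $\Pi$ project orthogonally onto $W$. For any $e=e_1+(0,v_0)$ with $v_0\in W$, multiplying $Me$ by $(0,v_0)$ and using (3) gives
$$|v_0|\le C\big(|e_1|+|\Pi(Me)_w|/\epsilon_y\big).\tag{4}$$
Also $q=\bar\Gamma(\zeta-\bar\zeta)+O(|q|^2)$ and $\Pi\bar\Gamma=0$, so $|\Pi q|/\epsilon_y\le C|q|$.

(a) Write $e_w=v_0+v_1$ with $v_0\in W$ and $v_1\perp W$. By Lemma 1,
$$|v_1|\le C|\bar H(0,e_w)|\le C(|Me|+|e_x|+\epsilon_y|e|).$$
Combine this with (4) for $e_1=(e_x,v_1)$, and absorb the term $\epsilon_y|e|$.

(b) Take $e_1\in\operatorname{range}\bar\Gamma'$ and $v_0\in W$, and put $r=(Me)_w$. Since $\bar\Gamma e=\bar\Gamma e_1$, Lemma 1 gives $|e_1|\le C(|r|+\epsilon_y|e|)$. With (4),
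$$|e_1|+|v_0|\le C(|r|+|\Pi r|/\epsilon_y).$$
Thus $(e_1,v_0)\mapsto r$ is injective. Its domain and target have equal dimension, so it is onto. Take $r=-q$. ∎

**Lemma 3 (Descent).** *Let $0<a\le1/(8\bar\epsilon)$ and let $\rho$ be large enough. There are $\tau,c>0$ with the following property. Suppose $\zeta$ is near $\zeta^*$, (3) holds, $Md=-g$, and*
$$e'Me\ge0\quad\text{whenever }(Me)_w=0,\tag{5}$$
$$\epsilon_y+|d|\le\tau,\qquad(\epsilon_y+|d|)|d_x|^2\le\tau(\epsilon_x|d_x|^2+\gamma^2).\tag{6}$$
*Then $\Phi(\zeta+d)\le\Phi(\zeta)-c(\epsilon_x|d|^2+\gamma^2)$.*

*Proof.* Apply (5) to $d-\tilde d$. This gives $0\le-g'd+2g'\tilde d+\tilde d'M\tilde d$, and hence $g'd\le C_1\gamma|q|$.

Put $\Delta=(\epsilon_y+|d|)|d|^2$ and take $\tau\le1$. Taylor's formula and $g+Hd=-Ed$ yield
$$\mathcal L(\zeta+d)-\mathcal L(\zeta)\le\tfrac12g'd-\tfrac12\epsilon_x|d_x|^2+C\Delta,$$
$$|p(\zeta+d)|^2\le2\epsilon_x^2|d_x|^2+C\Delta,\qquad|q(\zeta+d)|^2\le C\Delta.$$
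Since $2a\epsilon_x\le1/4$,
$$\Phi(\zeta+d)-\Phi(\zeta)\le\tfrac12C_1\gamma|q|-a|p|^2-\rho|q|^2-\tfrac14\epsilon_x|d_x|^2+C(1+a+\rho)\Delta.$$
For $\rho\ge a+C_1^2/(8a)$, the first three terms total at most $-a\gamma^2/2$. Lemma 2(a) and (6) give $\Delta\le C\tau(\epsilon_x|d_x|^2+\gamma^2)$, so the last term is absorbed when $\tau$ is small. Finally, Lemma 2(a) gives $\epsilon_x|d|^2\le C(\epsilon_x|d_x|^2+\gamma^2)$. ∎

### 2.3 Criteria for stability and instability

The next two lemmas are proved in Appendix B. The first does not require the iteration map to be continuous.

**Lemma 4.** *Let $z^*\in\overline\Omega$. Let $T$ map points of $\Omega$ near $z^*$ into $\Omega$, with $T(z)\to z^*$ as $z\to z^*$. Let $\Psi$ and $\omega\ge0$ be continuous near $z^*$ and vanish at $z^*$. Suppose that, for $z\in\Omega$ near $z^*$ and $\delta=|T(z)-z|$,*
$$\Psi(z)-\Psi(T(z))\ge c\big(\omega(z)^2+\delta\,\omega(T(z))+\delta^3\big).\tag{7}$$
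*Suppose also that $z^*$ is an isolated zero of $\omega$, or that $|\Psi|^\chi\le C\omega$ near $z^*$ for some $\chi\in[1/2,1)$.*

*If $\Psi\ge0$ on $\Omega$ near $z^*$, then $z^*$ is stable and nearby orbits converge to zeros of $\omega$. Otherwise $z^*$ is unstable.*

**Lemma 5.** *Let $T(z)=z^*+A(z-z^*)+\xi(z)$. Suppose the invariant subspace $V_1$ of $A$ for the eigenvalues outside the closed unit disk is nonzero.*

- *(a) If $\xi(z)=o(|z-z^*|)$, there are a ball $U$ around $z^*$ and an open cone containing $V_1\setminus\{0\}$ such that every orbit with $z_0-z^*$ in the cone leaves $U$.*
- *(b) Suppose $\xi(z^*)=0$ and the Lipschitz constant of $\xi$ on balls around $z^*$ tends to zero with their radius. Then almost every orbit leaves some fixed ball around $z^*$.*

We will use Lemma 5 with $A=I-(H^*+E)^{-1}H^*=(H^*+E)^{-1}E$. As observed in [1], for $0<\mu<1$,
$$(H^*+\mu E)e=0\quad\Longrightarrow\quad Ae=\frac{e}{1-\mu}.\tag{8}$$

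## 3 Minmax optimization

### 3.1 Unconstrained minmax

Here $\zeta=z$ and $\mathcal L=f$. At the current point put $\beta=\max\{0,\lambda_{\max}(H_{yy})\}$. For $\epsilon>\beta$ define
$$S(\epsilon)=H_{xx}+H_{xy}(\epsilon I-H_{yy})^{-1}H_{yx},\qquad\sigma(\epsilon)=\max\{0,-\lambda_{\min}(S(\epsilon))\}.$$
The function $\sigma$ is nondecreasing and at most $\|H_{xx}\|$. For $\epsilon_y>\beta$, taking a Schur complement shows that (LQAC) is equivalent to $S(\epsilon_y)+\epsilon_xI\succ0$.

**Algorithm 1 (One step, with a fixed parameter $\theta\in[1,2]$).**

1. If $\gamma=0$, set $z^+=z$.
2. Otherwise, if $\beta>\sqrt\gamma$, take the step (2) with
$$\epsilon_y=(1+\theta)\beta,\qquad\epsilon_x=4\|H_{xx}\|+16\|H_{xy}\|^2/\beta+\theta.$$
3. Otherwise, put $\sigma_0=\sigma(\beta+\gamma)$. For $j=0,1,\dots$, compute $d$ from (2) with
$$\eta=2^j(\gamma+\sigma_0^2),\qquad\epsilon_y=\beta+\theta\eta,\qquad\epsilon_x=\sigma(\beta+3\eta)+\theta\,2^{j/2}\eta.$$
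Accept the first step with $|d|\le\eta$.

The rate statement uses the error bound
$$\operatorname{dist}(z,\mathcal Z)\le C\gamma\quad\text{near }z^*.\tag{9}$$
It holds if $H^*$ is invertible, but it also allows manifolds of equilibria. Under (9), the proof of Lemma 1 applied to $g$ shows that $\mathcal Z$ is locally a manifold. Hence $f=0$ on $\mathcal Z$ near $z^*$, so $|f|\le C\gamma^2$ and $z^*$ is tame.

**Theorem 1 (Stability and instability without invertibility).** *Algorithm 1 is well defined and satisfies (LQAC) whenever $\gamma>0$. Its orbits can converge only to equilibria. For an equilibrium $z^*$:*

- *(i) If $\lambda_{\max}(H^*_{yy})>0$, then $z^*$ is not a local minmax and is unstable.*
- *(ii) Let $z^*$ be regular and tame. If it is a local minmax, it is semistable and nearby orbits converge to local minmax points. If it is not a local minmax, it is unstable.*
- *(iii) If $z^*$ is a regular local minmax satisfying (9), nearby orbits satisfy $|z_{k+1}-z_\infty|\le C|z_k-z_\infty|^2$, where $z_\infty$ is their limit. The number of trials per step is bounded.*

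If $H^*_{yy}$ is invertible, then either (i) applies or $z^*$ is regular. For analytic $f$, the invertibility of the full Hessian in [1, Theorem 3] is therefore removed with nothing in its place. Moreover, the rule needs no knowledge of the equilibrium or of any problem constant.

Instability does not by itself prevent convergence from a large set (Example 3). The next theorem addresses this.

**Theorem 2 (Avoidance).** *Given $f$, the following holds for almost every $\theta\in[1,2]$ and almost every initial point. If the orbit converges to $z^*$, then:*

- *(i) $H^*_{yy}\preceq0$;*
- *(ii) if $z^*$ is regular, $H^*$ is positive semidefinite on $\ker\Gamma^*$;*
- *(iii) if $z^*$ is regular and satisfies (9), it is a local minmax and the convergence is quadratic.*

Both proofs need control of $\sigma$ when $\epsilon I-H_{yy}$ is nearly singular. Near a regular equilibrium, (R2) gives $\bar H_{yy}\preceq0$, so
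$$\beta\le C|q|\le C\gamma.\tag{10}$$
Thus line 2 of the algorithm is not used there. Also, (3) holds with a fixed $c_0$ whenever $\epsilon_y\ge\beta+\gamma>0$ and $0\le\epsilon_x\le\bar\epsilon:=\|H^*\|+1$.

For a nearby equilibrium $\hat z$, let $\hat\sigma(\hat z)$ be the least $t\ge0$ such that $e'H(\hat z)e+t|e_x|^2\ge0$ on $\ker\Gamma(\hat z)$. It is at most $\|H_{xx}(\hat z)\|$, because on this kernel $e'He=e_x'H_{xx}e_x-e_y'H_{yy}e_y$. Put $\sigma^*=\hat\sigma(z^*)$. By Lemma 1, $\hat\sigma$ vanishes at every nearby equilibrium that locally minimizes $f$ on $\mathcal R$.

**Lemma 6.** *Let $z^*$ be regular. For $z\notin\mathcal Z$ and $\hat z\in\mathcal Z$ near $z^*$, and small $\eta\ge\gamma$,*
$$\sigma(\beta+\eta)\le\hat\sigma(\hat z)+C(\eta+|z-\hat z|).\tag{11}$$
*Moreover, $\sigma_0\to\sigma^*$ as $z\to z^*$ outside $\mathcal Z$. If $\sigma^*>0$, the local Lipschitz constants of $\sigma_0$ outside $\mathcal Z$ are bounded near $z^*$.*

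*Proof.* Suppose $t=\sigma(\beta+\eta)>0$. With $\epsilon_x=t$ and $\epsilon_y=\beta+\eta$, the matrix $M$ has a null vector $e$ with $|e_x|=1$. Lemma 2(a) gives $|e|\le C$. Hence $e'He=-t+O(\eta)$ and $\Gamma e=O(\eta)$. By Lemma 1, $e$ is within $C(\eta+|z-\hat z|)$ of $\ker\Gamma(\hat z)$. Applying the definition of $\hat\sigma$ to its projection gives (11). In particular, $\limsup\sigma_0\le\sigma^*$.

For $0\le t<\sigma^*$, choose $e^*\in\ker\Gamma^*$ with $e^{*\prime}H^*e^*+t|e_x^*|^2<0$. Let $e$ be its projection onto $\ker\bar\Gamma$. By constant rank, $e\to e^*$. Put $N=(\beta+\gamma)I-H_{yy}\succeq\gamma I$ and $r=\Gamma e-(\beta+\gamma)e_y=O(\gamma)$. Completing the square,
$$e_x'S(\beta+\gamma)e_x=e'He-(\beta+\gamma)|e_y|^2+r'N^{-1}r\longrightarrow e^{*\prime}H^*e^*.$$
So $\sigma_0>t$ near $z^*$, which proves the limit.

Finally, $\sigma_0$ is locally Lipschitz outside $\mathcal Z$. At almost every point where it is positive, differentiating the smallest eigenvalue gives
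$$\partial\sigma_0=-e'(\partial H)e+|e_y|^2\,\partial(\beta+\gamma),$$
where $e$ is the bounded null vector of the first paragraph for $\eta=\gamma$. This derivative is bounded. ∎

*Proof of Theorem 1.*

**Step 1: the rule is well defined.** In line 2, $H_{yy}-\epsilon_yI\prec0$ and $H_{xx}+\epsilon_xI\succ0$, so (LQAC) holds. In line 3, for $|\lambda|<\eta$,
$$\beta<\epsilon_y+\lambda<\beta+3\eta,\qquad\epsilon_x-\lambda>\sigma(\epsilon_y+\lambda).$$
Thus $M-\lambda I$ satisfies (LQAC) for all such $\lambda$, and
$$\|M^{-1}\|\le1/\eta.\tag{12}$$
A trial is therefore accepted once $\eta^2\ge\gamma$. At the accepted trial, since $2^j\le\eta/\gamma$,
$$j=0,\qquad\text{or}\qquad\eta<2\sqrt\gamma\ \text{ and }\ 2^{j/2}\eta\le3\gamma^{1/4}.\tag{13}$$
Near a point with $\gamma>0$, the matrix $E$ is bounded in both lines, so $|d|$ is bounded below. Such a point cannot be a limit.

**Step 2: repelling equilibria.** Call $z^*$ *repelling* if $\lambda_{\max}(H^*_{yy})>0$, or if it is regular and $\sigma^*>0$. Such a point is not a local minmax; in the second case this follows from Proposition 1. We show that Lemma 5(b) applies to the iteration map $T$.

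In the first case, line 2 is used near $z^*$, and $E$ is Lipschitz with a limit $E_*$ satisfying (LQAC). Let $v$ be a unit eigenvector of $H^*_{yy}$ for its largest eigenvalue $\beta$. At $(u,tv)$, the quadratic form of $H^*+E_*/4$ is at least
$$\Big(\frac{2\|H^*_{xy}\|\,|u|}{\sqrt\beta}-\frac{\sqrt\beta\,|t|}{2}\Big)^2+\frac{|u|^2}{4}.$$
This matrix therefore has at least $n_x+1$ positive eigenvalues, whereas $H^*+E_*$ is invertible and has $n_x$. Hence $H^*+\mu E_*$ is singular for some $\mu\in(0,1)$.

In the second case, Lemma 6 and (12) show that trial $j=0$ is accepted near $z^*$, with $\eta\to(\sigma^*)^2>0$. So $E$ has bounded local Lipschitz constants outside $\mathcal Z$ and a limit $E_*$ satisfying (LQAC). Choose $e\in\ker\Gamma^*$ with $e'H^*e<0$. Since $e_y$ maximizes the concave function $v\mapsto(e_x,v)'H^*(e_x,v)$, at $z^*$ we have $e_x'S(\epsilon)e_x\le e'H^*e$ for all $\epsilon>0$. With the limiting values of $\epsilon_x,\epsilon_y$, the matrix $S(\mu\epsilon_y)+\mu\epsilon_xI$ thus has a negative eigenvalue for small $\mu>0$. It is positive definite at $\mu=1$. Again $H^*+\mu E_*$ is singular for some $\mu\in(0,1)$.

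In both cases put $M_*=H^*+E_*$ and write $T(z)=z-M_*^{-1}g(z)+\xi_0(z)$. Here $\xi_0=0$ on $\mathcal Z$, and $\xi_0=(M_*^{-1}-M^{-1})g$ elsewhere. As $z\to z^*$, we have $|\xi_0|\le o(1)\gamma$, and the local Lipschitz constant of $\xi_0$ outside $\mathcal Z$ is $o(1)$. The first estimate controls the increment of $\xi_0$ over a segment that meets $\mathcal Z$. The second controls it over every other segment. Since $g$ is $C^1$, Lemma 5(b) applies by (8). This proves (i), and also (ii) when $\sigma^*>0$.

**Step 3: regular, tame equilibria with $\sigma^*=0$.** By Lemma 6 and (13), $\eta\to0$ as $z\to z^*$, and $\epsilon_x\le\bar\epsilon$ near $z^*$. So (3) holds. Condition (5) follows from (LQAC), since $e'Me=e_x'(S(\epsilon_y)+\epsilon_xI)e_x$ when $(Me)_y=0$.

By (10), $\epsilon_y+|d|\le C\eta$. For (6) it remains to show that $\eta|d_x|^2\le o(1)(\epsilon_x|d_x|^2+\gamma^2)$. We use $\epsilon_x\ge\sigma_0+2^{j/2}\eta$ and distinguish three cases.

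- If $\eta\le\gamma^{3/4}$, then $\eta|d_x|^2\le\eta^3\le\gamma^{1/4}\gamma^2$.
- If $\eta>\gamma^{3/4}$ and $\sigma_0^2\le\gamma$, then $2^j\ge\gamma^{-1/4}/2$, while $\eta\le2^{-j/2}\epsilon_x$.
- If $\sigma_0^2>\gamma$, then $\eta\le2^{j+1}\sigma_0^2$. So $\epsilon_x^2\ge4\sigma_02^{j/2}\eta\ge\eta^{3/2}$, that is, $\eta\le\eta^{1/4}\epsilon_x$.

Lemma 3 now applies, with $a,\rho$ chosen to suit Proposition 1 as well. Moreover, $|d|\le\eta\le\epsilon_x$ and
$$\gamma(z^+)\le\|E\|\,|d|+C|d|^2\le C\epsilon_x|d|.\tag{14}$$
Hence (7) holds for $\Psi=\Phi$ and $\omega=\gamma$. Tameness gives the remaining hypothesis of Lemma 4, because $|\Phi|\le|f|+C\gamma^2$. That lemma and Proposition 1 prove (ii).

**Step 4: the rate.** Let $\hat z$ be an equilibrium nearest to $z$, so $|z-\hat z|\le C\gamma$. Proposition 1(b) gives $\hat\sigma(\hat z)=0$. By (11), $\sigma_0\le C\gamma$, and every trial with small $\eta$ has $\|E\|\le C2^{j/2}\eta$. Since
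$$M(d+z-\hat z)=E(z-\hat z)+O(\gamma^2),$$
inequality (12) gives $|d|\le C_22^{j/2}\gamma$, with $C_2$ independent of $j$.

Near $z^*$ we have $2^j\gamma\le\eta\le2^{j+1}\gamma$. So the loop stops no later than the first $j$ with $2^{j/2}\ge C_2$. Thus $\|E\|+|d|\le C\gamma$, and (14) gives $\gamma_{k+1}\le C\gamma_k^2$. Finally,
$$|z_{k+1}-z_\infty|\le C\sum_{i>k}\gamma_i\le C\gamma_k^2\le C|z_k-z_\infty|^2.\qquad∎$$

*Proof of Theorem 2.* Outside $\mathcal Z$, the map $T$ agrees at each point with one of countably many maps
$$z\mapsto z-(H+E_0+\theta E_1)^{-1}g,$$
one for line 2 and one for each $j$ in line 3. The matrices $E_0,E_1$ are independent of $\theta$ and locally Lipschitz on the open set $\{\beta>0\}$ or $\{\gamma>0\}$, respectively. The matrix $E_1$ is invertible.

At almost every $z$, the matrices $H,E_0,E_1$ are differentiable. There the Jacobian determinant of the map is a rational function of $\theta$ that tends to $1$ as $\theta\to\infty$, so it has finitely many zeros. By Fubini's theorem, for almost every $\theta$ all these determinants are nonzero almost everywhere. The area formula for Lipschitz maps then shows that preimages of null sets are null. The same holds for $T$, which is the identity on $\mathcal Z$.

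By Step 2, each repelling equilibrium has an open ball in which only a null set of points remains forever. Countably many of these balls cover all repelling equilibria. An orbit converging to a repelling equilibrium eventually enters one of the corresponding null sets. The initial points of such orbits therefore form a null set. This proves (i) and (ii).

For (iii), let $z^*$ be regular with $\sigma^*=0$, and assume (9). Put $e=z-\hat z$, where $\hat z$ is a nearest equilibrium. Then $|e|\le C\gamma$,
$$f(z)=\tfrac12e'H^*e+o(\gamma^2),\qquad\Gamma^*e=q+o(\gamma).$$
Since $H^*$ is positive semidefinite on $\ker\Gamma^*$, we get $f(z)\ge-C\gamma|q|-o(\gamma^2)$. So $\Phi\ge0$ near $z^*$ for large $\rho$. Apply Proposition 1 and Theorem 1(iii). ∎

### 3.2 Constrained minmax

Stack the constraints as $G=(G_x,G_y)$ and $F=(F_x,F_y)$. Let $l_x,l_y,m_x,m_y$ be the dimensions of $G_x,G_y,F_x,F_y$. Put $\varsigma_i=1$ for components of $F_x$ and $\varsigma_i=-1$ for components of $F_y$. With slacks $s$ and $z=(x,y,\nu_G,\lambda,s)$, define
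$$L=f+\nu_G'G+\sum_i\varsigma_i\lambda_i(F_i+s_i),\qquad R(z,b)=\big(\nabla_{(x,y)}L,\ G,\ F+s,\ (\lambda_is_i-b)_i\big).$$

#### 3.2.1 Primal-dual interior-point method

Up to the order and signs of the equations, the iteration of [1] is
$$(\partial_zR+E)\,d=-R(z,b),\qquad z^+=z+\alpha d,\tag{15}$$
on $\Omega=\{\lambda>0,\ s>0\}$. Multiplying the rows for $F_i+s_i$ and $\lambda_is_i-b$ by $\varsigma_i$ and $\varsigma_i/s_i$, respectively, turns $\partial_zR$ into a symmetric matrix $J$. The constrained condition (ConsLQAC) of [1] requires
$$\operatorname{inertia}(J+E)=(n_x+m_x+l_y+m_y,\ l_x+m_x+n_y+m_y,\ 0).$$
It also requires inertia $(l_y+m_y,n_y+m_y,0)$ for the principal block of $J+E$ belonging to the maximizer's variables.

Fix a target $b^*\ge0$. If $b^*>0$, use $b=b^*$. If $b^*=0$, use $b=|R(z,0)|^2$. Let $\alpha$ be the largest number in $(0,1]$ for which
$$(\lambda^+,s^+)\ge\min\{\tfrac12,|R(z,b^*)|\}\,(\lambda,s).$$

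Let $(P_0)$ be problem (1). For $b>0$, let $(P_b)$ be the barrier problem with objective $f-b\sum_i\varsigma_i\log(-F_i)$. Consider $z^*$ with $R(z^*,b^*)=0$, $\lambda^*,s^*\ge0$ and $\lambda^*+s^*>0$, at which LICQ holds. Its active set $\mathcal I=\{i:s_i^*=0\}$ is empty if $b^*>0$. It gives an equilibrium $\zeta^*$ of $(P_{b^*})$ in the sense of Section 2, with multipliers $\nu_G$ and $\varsigma_i\lambda_i$ for $i\in\mathcal I$. Stability refers to orbits in $\Omega$.

**Theorem 3 (Stability and instability of the interior-point method).** *Suppose that $\beta^*>0$, or that $\zeta^*$ is regular and tame. There are constants $\epsilon_x,\epsilon_y>0$ such that (ConsLQAC) holds on $\Omega$ near $z^*$ and:*

- *(i) if $(x^*,y^*)$ is a local minmax of $(P_{b^*})$, then $z^*$ is semistable for (15), and nearby orbits converge to local minmax points;*
- *(ii) otherwise, $z^*$ is unstable.*

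*If $\beta^*>0$, one may take any $\epsilon_y>\beta^*$ and then any large $\epsilon_x$. In the regular case, one may take any large $\epsilon_x$ and then any small $\epsilon_y>0$.*

For $b^*>0$ we have $\alpha=1$ near $z^*$. This is the setting of [1, Theorem 4], whose inertia tests are those of the barrier problem. Its two invertibility assumptions imply that $\beta^*\ne0$ and that $\zeta^*$ is isolated. For $C^3$ data, Theorem 3 therefore contains that theorem and, without constraints, [1, Theorem 3]. The case $b^*=0$ concerns the original constrained problem and has no counterpart there.

*Proof.*

**Step 1: elimination of the slacks.** Put $t_i=s_i$ for $i\in\mathcal I$, and $t_i=(F_i+s_i,\lambda_is_i-b^*)$ otherwise. Then $(\zeta,t)$ are local coordinates, and each point $(\zeta,0)$ is a limit of points of $\Omega$. The quantity $\omega=(\gamma^2+|t|^2)^{1/2}$ is bounded above and below by constant multiples of $|R(z,b^*)|$. In particular, $b-b^*=O(\omega^2)$.

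Write $d_0=(d_x,d_y)$. For $i\in\mathcal I$, (15) gives
$$s_i+d_{s_i}=\frac{b-s_id_{\lambda_i}}{\lambda_i},\qquad F_i+\nabla F_i'd_0-\frac{s_i}{\lambda_i}d_{\lambda_i}=-\frac b{\lambda_i}.\tag{16}$$
For $i\notin\mathcal I$, it gives $d_{s_i}=-(F_i+s_i)-\nabla F_i'd_0$ and
$$\lambda_i+d_{\lambda_i}=\frac{b-\lambda_id_{s_i}}{s_i}=-\frac{b^*}{F_i}+O(\omega^2)+\Big(\frac{b^*}{F_i^2}+O(\omega)\Big)\nabla F_i'd_0.\tag{17}$$
Substitution yields
$$(H+E+O(\omega))\,d_\zeta=-g+O(\omega^2).$$

Up to the signs of the multipliers, this matrix is a Schur complement of $J+E$. Each active index eliminates a scalar of sign $\varsigma_i$. Each inactive index eliminates a block of inertia $(1,1,0)$.

Let $k_x,k_y$ be the dimensions of $h_x,h_y$, and let $K(\epsilon_y)$ be the $(y,\nu_y)$-block of $H^*+E$. Inertia is additive under Schur complements, so (ConsLQAC) holds near $z^*$ if
$$\operatorname{inertia}K(\epsilon_y)=(k_y,n_y,0),\qquad\operatorname{inertia}(H^*+E)=(n_x+k_y,n_y+k_x,0).\tag{18}$$

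Under (18), $d=O(\omega)$. Equations (16) and (17) give $s_i+d_{s_i}\ge-C\omega s_i$ for active indices, and $\lambda_i+d_{\lambda_i}\ge-C\omega\lambda_i$ for inactive ones. The other components of $(\lambda,s)$ are bounded away from zero. Hence $1-\alpha=O(\omega)$, and
$$\zeta^+=\zeta-(H+E)^{-1}g+O(\omega^2),\qquad t^+=O(\omega^2).\tag{19}$$

**Step 2: inertia.** We use [19, Theorem 16.3]: if $Q$ is symmetric and $N$ has full row rank $k$, the inertia of $\begin{pmatrix}Q&N'\\N&0\end{pmatrix}$ is $(k,k,0)$ plus that of $Q$ restricted to $\ker N$. Thus the first condition in (18) holds for $\epsilon_y>\beta^*$.

When $K(\epsilon_y)$ is invertible, put $Y=(y,\nu_y)$ and $S(\epsilon_y)=H^*_{xx}-H^*_{xY}K(\epsilon_y)^{-1}H^*_{Yx}$. The same formula shows that, if $S(\epsilon_y)+\epsilon_xI\succ0$,
$$\operatorname{inertia}(H^*+E)=\operatorname{inertia}K(\epsilon_y)+(n_x,k_x,0).\tag{20}$$

**Step 3: the case $\beta^*>0$.** Fix $\epsilon_y>\beta^*$. Choose $\mu_0>0$ with $\mu_0\epsilon_y<\beta^*$ and $K(\mu_0\epsilon_y)$ invertible. This block has more than $k_y$ positive eigenvalues. For large $\epsilon_x$, (20) applies to both $E$ and $\mu_0E$. So (18) holds, and $H^*+\mu E$ is singular for some $\mu\in(\mu_0,1)$.

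By (8) and (19), Lemma 5(a) applies in the coordinates $(\zeta,t)$, with $V_1\subset\{t=0\}$. Its open cone meets $\Omega$ arbitrarily near $z^*$, so $z^*$ is unstable.

**Step 4: the regular case.** Here $\beta^*\le0$. For $\epsilon_y>0$,
$$u'S(\epsilon_y)u=\max\big\{(u,v)'\nabla^2_{(x,y)}\mathcal L(\zeta^*)(u,v)-\epsilon_y|v|^2:\ \partial_xh_y\,u+\partial_yh_y\,v=0\big\}.$$
So $S$ is nonincreasing. Fix $\epsilon_x=\bar\epsilon>0$ with $S(1)+\epsilon_xI\succ0$. Then (18) holds for every $\epsilon_y\in(0,1]$. Condition (5) holds near $\zeta^*$, because $(Me)_w=0$ implies $e'Me=e_x'(S(\epsilon_y)+\epsilon_xI)e_x$, with $S$ evaluated at $\zeta$.

By LICQ, the multiplier columns of $\bar H$ are uniformly independent. Hence $|v|\le C|v_y|$ for $v\in W$, and
$$(0,v)'M(0,v)\le-\epsilon_y|v_y|^2+C|q|\,|v|^2.$$
So for each fixed $\epsilon_y$, (3) holds near $\zeta^*$, with $c_0$ independent of $\epsilon_y$.

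Choose $a,\rho$ and $\tau\le1$ from Proposition 1 and Lemma 3, and then fix $\epsilon_y\le\frac\tau2\min\{1,\epsilon_x\}$. The step $-(H+E)^{-1}g$ tends to zero as $\zeta\to\zeta^*$, so it satisfies (6).

Put $\Psi=\Phi(\zeta)+|t|^2$. Since $|\nabla\Phi|\le C\gamma$, Lemma 3 and (19) give
$$\Psi(z^+)\le\Psi(z)-c\gamma^2-|t|^2+O(\omega^3)\le\Psi(z)-c\omega^2.$$
Both $|z^+-z|$ and $\omega(z^+)$ are $O(\omega)$, so (7) holds. Tameness and $|\Psi|\le|\mathcal L|+C\omega^2$ give the remaining hypothesis of Lemma 4. Finally, $\Psi\ge0$ on $\Omega$ near $z^*$ exactly when $\Phi\ge0$ near $\zeta^*$. Lemma 4 and Proposition 1 complete the proof. ∎

## 4 Algorithmic remarks and examples

Each trial of Algorithm 1 needs linear solves and extreme eigenvalues of symmetric matrices. By (13), a step uses at most $2+\frac12\max\{0,\log_2(1/\gamma)\}$ trials.

**Example 1 (A degenerate pair).** Let
$$f_\pm=x_1y_1-x_1^2+x_2^4\pm x_3^6-(y_2-y_3^2)^2.$$
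Near the origin these functions are nonconvex in $x$ and nonconcave in $y$. Both Hessians are singular at the origin, which lies on a curve of equilibria. We have $\mathcal R=\{x_1=0,\ y_2=y_3^2\}$, and (R1) and (R2) are immediate. On $\mathcal R$, $f_\pm=x_2^4\pm x_3^6$. The origin is therefore a semistable local minmax for $f_+$, and an unstable non-solution for $f_-$. The two functions agree through order five.

**Example 2 (Regularity cannot be deleted).** Let
$$f=-x_1^2+x_2y_1+x_3y_2+x_1(y_1^2-y_2^2).$$
The full Hessian at the origin is invertible, so the origin is tame and satisfies (R1). We have $f(0,y)=0$, and the responses $(\pm r,0)$ and $(0,\pm r)$ give $\phi_r(x)\ge r^2|x_1|-x_1^2$. So the origin is a local minmax.

On the $x_1$-axis, the gradient is $(-2x_1,0,0,0,0)$ and the first row of the Hessian is $(-2,0,0,0,0)$. Condition (LQAC) forces $\epsilon_x>2$. The iteration stays on the axis, with
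$$x_1^+=\Big(1+\frac2{\epsilon_x-2}\Big)x_1.$$
The axis contains no other equilibrium. Hence no choice of $\epsilon_x,\epsilon_y$ satisfying (LQAC) makes this local minmax semistable.

**Example 3 (Avoidance needs more than instability).** For $f=x^3-y^2$, the origin is regular, tame and not a local minmax, so it is unstable. Yet for $x>0$,
$$x^+=x-\frac{3x^2}{6x+\epsilon_x}\in(0,x),\qquad y^+=\frac{\epsilon_y}{2+\epsilon_y}\,y.$$
Every orbit of Algorithm 1 in this half-plane converges, and its limit must be the origin. So (9) cannot be omitted from Theorem 2(iii).

## 5 Conclusion

For the modified Newton and interior-point iterations of [1], stability characterizes local minmax points among regular, tame equilibria, even when both Hessians are singular and the equilibria are not isolated. Without constraints, one explicit rule achieves this, and under an error bound it adds quadratic convergence and almost-everywhere avoidance.

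In the constrained case our constants depend on the equilibrium, as in [1], and we prove neither a quadratic rate nor avoidance. An adaptive interior-point rule with these properties remains open, as does a globally convergent line search based on $\Phi$.

## Appendix A. Proof of Proposition 1

**(a) ⇒ (b).** For $\zeta\in\mathcal R$ near $\zeta^*$, we have $x\in\mathcal X$. By (R2), $\mathcal L(\zeta)=f(x,y)=\phi_{r_0}(x)\ge0$.

**(b) ⇒ (c).** By (R1) and Taylor's formula,
$$\mathcal L(\zeta)\ge\mathcal L(\bar\zeta)-C\gamma|q|\ge-a\gamma^2-\frac{C^2}{4a}|q|^2.$$
Take $\rho\ge a+C^2/(4a)$.

**(c) ⇒ (a).** By (R2), $y^*$ is a local maximizer. We first show that, for all small $a>0$, the map
$$\pi:\mathcal R\to\mathbb R^{n_x},\qquad\pi(\zeta)=x+2a\,p(\zeta),$$
is a submersion at $\zeta^*$.

If it is not, some $u\ne0$ makes $(u,0)+2aH^*(u,0)$ orthogonal to $\ker\Gamma^*$. This vector then equals $-2aH^*(0,v)$ for some $v$. With $P$ the projection onto the $x$-coordinates, $e=(u,v)$ satisfies $(P+2aH^*)e=0$ and $Pe\ne0$.

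Both $P$ and $H^*$ preserve $V=(\ker P\cap\ker H^*)^\perp$, so $2a$ is a root of the polynomial $t\mapsto\det((P+tH^*)|_V)$. This polynomial does not vanish at $t=\mathrm i$. Indeed, if $(P+\mathrm iH^*)e=0$, the real part of the Hermitian product with $e$ gives $Pe=0$, and then $H^*e=0$. The polynomial thus has finitely many roots, and $2a$ is not one of them for small $a>0$.

Consequently, each $x_0\in\mathcal X$ near $x^*$ equals $\pi(\zeta)$ for some $\zeta=(x,y,\nu)\in\mathcal R$, with $\zeta\to\zeta^*$ as $x_0\to x^*$. LICQ provides $y_0$ with $h_y(x_0,y_0)=0$ and $|y_0-y|\le C|x_0-x|=2aC|p|$. Then $y_0\to y^*$ and $y_0\in\mathcal Y(x_0)$.

The signs of the multipliers give $\nu_x'h_x(x_0)\le0$. Since $q(\zeta)=0$,
$$f(x_0,y_0)\ge\mathcal L(x_0,y_0,\nu)\ge\mathcal L(\zeta)+2a|p|^2-Ca^2|p|^2\ge\Phi(\zeta)\ge0,$$
where $C$ is independent of $a$ and we take $a\le1/C$. Thus, for each small $r>0$, $\phi_r(x_0)\ge0$ for $x_0\in\mathcal X$ near $x^*$.

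The map $\pi$ remains a submersion near $\zeta^*$. The same argument therefore applies at every nearby equilibrium with $\mathcal L=0$. ∎

## Appendix B. Proofs of the stability criteria

*Proof of Lemma 4.* Fix a small closed ball $U$ around $z^*$ on which the hypotheses hold. Along an orbit that remains in $U$, $\Psi$ decreases and $\omega\to0$. Every cluster point is a zero of $\omega$, and $\Psi=0$ there under either alternative. So an orbit starting with $\Psi<0$ must leave $U$. This proves the instability claim.

Now let $\Psi\ge0$ on $U\cap\Omega$. Choose balls $U''\subset U'\subset U$ around $z^*$ such that $T$ maps $U''\cap\Omega$ into $U'$, and $U'\cap\Omega$ into $U$.

In the isolated case, (7) gives $\Psi\ge c\omega^2$ on $U'\cap\Omega$. For a ball $V\subset U''$ around $z^*$, we thus have $\Psi\ge m>0$ on $(U'\setminus V)\cap\Omega$. An orbit starting in $V$ with $\Psi<m$ stays in $V$, and its only cluster point is $z^*$.

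In the other case, take $z\in U'\cap\Omega$ and write $\psi=\Psi(z)$ and $\psi_+=\Psi(T(z))$. If $\psi_+\le\psi/2$, then $c\delta^3\le\psi$ gives $\delta\le C(\psi^{1/3}-\psi_+^{1/3})$. Otherwise $\omega(T(z))\ge c\psi^\chi>0$, and concavity gives
$$\delta\le C(\psi-\psi_+)\psi^{-\chi}\le C(\psi^{1-\chi}-\psi_+^{1-\chi}).$$
These bounds telescope. The length of an orbit, up to and including a first exit from $U'$, is at most $C(\Psi(z_0)^{1/3}+\Psi(z_0)^{1-\chi})$. This tends to zero as $z_0\to z^*$, which proves stability and convergence. ∎

*Proof of Lemma 5.* Let $V_2$ be the complementary invariant subspace. Choose norms $\|\cdot\|_i$ on $V_i$ and numbers $m_1>m_2>1$ such that $\|Ae_1\|_1\ge m_1\|e_1\|_1$ and $\|Ae_2\|_2\le m_2\|e_2\|_2$. Give $V_1\oplus V_2$ the maximum of these norms.

Let $e=e_1+e_2$ denote $z_k-z^*$ in (a), and the difference of two orbits in (b). In a small closed ball $U$, the norm of $e^+-Ae$ is at most $\delta$ times that of $e$, where $2\delta<m_1-m_2$. If $\|e_1\|_1>\|e_2\|_2$, then
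$$\|e_1^+\|_1\ge(m_1-\delta)\|e_1\|_1>(m_2+\delta)\|e_1\|_1\ge\|e_2^+\|_2.$$
So $e$ stays in this cone and grows geometrically while the orbits remain in $U$. This proves (a).

In (b), it shows that each translate of $V_1$ contains at most one point whose orbit remains in $U$. The set of such points is closed, so it is null by Fubini's theorem. ∎

## References

1. R. Chinchilla, G. Yang, J. P. Hespanha. Newton and interior-point methods for (constrained) nonconvex-nonconcave minmax optimization with stability and instability guarantees. arXiv:2205.08038.
2. C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? arXiv:1902.00618.
3. Y.-H. Dai, L. Zhang. Optimality conditions for constrained minimax optimization. arXiv:2004.09730.
4. G. Zhang, K. Wu, P. Poupart, Y. Yu. Newton-type methods for minimax optimization. arXiv:2006.14592.
5. K. Gupta, X. Liu, R. Allen, U. Topcu, D. Fridovich-Keil. Second-order algorithms for finding local Nash equilibria in zero-sum games. arXiv:2406.03565.
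6. B. Ma, N. Xiao, J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086.
7. B. Ma, N. Xiao, J. Zhang. A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2606.07003.
8. J. Chae, K. Kim, D. Kim. Two-timescale extragradient for finding local minimax points. arXiv:2305.16242.
9. H. Hu, D. Simchi-Levi. Beyond second-order stationarity: finding local minimax points with gradient and comparison oracles. arXiv:2611.38362.
10. Y. Chen, K. Cui, J. Kim, W. Tang. First-order convergence to local minimax points. arXiv:2612.22308.
11. G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.* 17 (1979).
12. S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.* 11 (1998).
13. D.-H. Li, M. Fukushima, L. Qi, N. Yamashita. Regularized Newton methods for convex minimization problems with singular solutions. *Comput. Optim. Appl.* 28 (2004).
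14. R. Behling, A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. *Math. Program.* 137 (2013).
15. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).
16. P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems Control Lett.* 55 (2006).
17. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
18. A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
19. J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.
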